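# Listing All MAP Inferences of Selective Credal Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A credal Sum-Product Network (SPN) is a set of SPNs that share a graph and differ in their weights. Robustness analysis tests whether they all have the same Maximum-A-Posteriori (MAP) instantiation. In this work we compute the full set of instantiations that are MAP for some member, the *E-admissible* set, for selective networks with arbitrary polytopes of positive weights. One bottom-up pass decides membership in any such network. If the network has sharing width at most $k$, a fixed positive integer, all $N$ members can be listed in time $N^k$ times a polynomial. For $k=1$, which covers tree-shaped networks and imprecise hidden Markov models, we obtain polynomial delay. The exponent $k$ is optimal under the Strong Exponential Time Hypothesis. For unbounded width there is no output-polynomial algorithm unless P = NP.

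**Keywords:** Credal sum-product networks, E-admissibility, sensitivity analysis, enumeration algorithms.

## 1. Introduction

Sum-Product Networks (SPNs) represent distributions by circuits of weighted sums and products [12]. In *selective* SPNs, the Max-Product algorithm finds a most probable completion of the evidence in linear time [11]. Since weights are estimated from data, this completion may be an accident of the estimate. *Credal* SPNs model the doubt by letting the weights of each sum node range over a set [10].

Villanueva Llerena and Mauá [14] decide, for tree-shaped selective credal SPNs, whether one instantiation is the unique MAP instantiation under all permitted weights. Mattei et al. [9] give a corresponding test for credal sentential decision diagrams, which is conservative on multiply connected circuits. De Bock et al. [2] treat graphical models. A negative answer from these tests does not distinguish two competing predictions from millions. For that one needs all instantiations that are MAP under *some* permitted weights. These are the E-admissible instantiations in the sense of Levi [8], and robustness means that there is exactly one.

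Sets of MAP instantiations have mainly been studied for hidden Markov models (HMMs), under the more permissive criterion of *maximality* [15]. De Bock and de Cooman [3] list maximal state sequences efficiently under epistemic irrelevance, which is a different model from a set of perturbed HMMs. De Boom et al. [4] address the latter model, and report experiments in which running time tends to be linear in the number of sequences. We know of no worst-case output-polynomial algorithm for the E-admissible set, even for chains.

There are two obstacles. First, E-admissibility is a system of exponentially many polynomial inequalities in the weights. Normalization prevents us from setting all competing weights to their lower bounds, so competitors must be balanced against each other. Second, it is NP-complete to decide whether a given value of a variable occurs in the set, even in chain-like networks (Theorem 4). So one cannot simply branch on the variables.

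In this work we determine the complexity of the problem in terms of the *sharing width*: the largest number of internal nodes with several parents and pairwise disjoint scopes in one calculation tree.

- E-admissibility is decidable in polynomial time in every selective network, including multiply connected ones (Theorem 1).
- For width at most $k$, the $N$ E-admissible instantiations can be listed in time $N^k$ times a polynomial, for each fixed $k\ge1$. For $k=1$ they can be listed with polynomial delay and space (Theorem 2). The same bounds hold for maximal instantiations (Theorem 3).
- The exponent $k$ is optimal under the Strong Exponential Time Hypothesis, and unbounded width is intractable, even for $\varepsilon$-contamination (Theorem 4).

As applications, we obtain a polynomial-delay robust Viterbi algorithm, and we characterize the graphs of credal networks for which E-admissibility is tractable (Theorem 5).

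The closest techniques come from scheduling with independent interval durations. There a single extreme scenario decides whether a path can be critical [1]. Zieliński [17] labels nodes true or false, and pushes durations up or down accordingly, to decide whether an initial activity can be critical. Our passes extend these two ideas to coupled weights and product nodes. The main new step is to guide the labelling by the subtrees of the instantiations already found.

Sections 2–4 introduce notation and models. Section 5 contains the algorithms, Section 6 the lower bounds, and Section 7 the applications. Section 8 concludes.

## 2. Notation

All variables have finitely many values. They are partitioned into query variables $\mathbf X$ and evidence variables $\mathbf E$, observed at $\mathbf e$. We write $\lambda[X=b]$ for an indicator. A node counts among its own descendants.

We write $s$ for the number of nodes and arcs of the network, and $L$ for the bit length of the input. The degree of $\mathrm{poly}(L)$ is an absolute constant. A listing algorithm has *polynomial delay* if it spends $\mathrm{poly}(L)$ time before the first output, between outputs, and after the last.

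## 3. Selective Sum-Product Networks

An SPN $\mathtt S_{\mathbf w}$ is a rooted acyclic graph of weighted sums and products whose leaves are indicators. The *scope* of a node is the set of variables below it. We require the children of a sum to have equal scopes and the children of a product to have disjoint scopes. The network is *selective* if the children of each sum have disjoint supports. Throughout, networks are selective, weights are positive, and $\mathbf e$ has positive probability.

### 3.1. Maximum-A-Posteriori Inference

It is convenient to remove the evidence and treat sums and products alike. Delete the nodes that vanish at every completion of $\mathbf e$, and then those that become unreachable. Give each remaining sum node one *option* per remaining child, carrying the weight of that arc. Give each product node a single option of weight 1, leading to all its children. The *successors* $succ(j)$ of an option $j$ are the internal nodes to which it leads. An option without successors is *terminal*.

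We call the result a *diagram*. It is acyclic and satisfies:

**(D)** Distinct successors of an option have no common descendant.

A *tree at $i$* consists of an option of $i$ and a tree at each successor of that option. By (D), no node occurs twice in a tree. The weight $\mathbf w(R)$ of a tree $R$ is the product of the weights of its options. A *subtree* $R^i$ is the whole part of $R$ from a node $i$ downwards.

By selectivity, trees at the root correspond bijectively to the instantiations $\mathbf x$ with $\mathtt S_{\mathbf w}(\mathbf x,\mathbf e)>0$, and this probability is the weight of the tree. These *root trees* are the calculation trees of [11, 14]. We identify them with their instantiations.

Max-Product computes

$$\mu_j=\prod_{h\in succ(j)}m_h,\qquad m_i=\max_{j\text{ option of }i}w_j\,\mu_j. \tag{1}$$

The value $m_i$ is the largest weight of a tree at $i$. A tree of this weight is *optimal*. Since weights are positive, a tree is optimal exactly when each of its options attains the maximum in (1).

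### 3.2. Sharing Width

An internal node is *shared* if it has at least two parents. The *sharing width* is the largest number of shared nodes with pairwise disjoint scopes in one calculation tree. Tree-shaped networks have width 0. Networks in which each product has at most one internal child have width at most 1, however many nodes they share.

**Lemma 1** *Let the sharing width be at most $k$, where $k\ge1$. The successors can be changed in polynomial time so that every root tree has at most $k$ terminal options. The change preserves acyclicity, (D), and the sets of options that form root trees.*

**Proof** Call a node *pendant* if it has no shared descendant in the original diagram. Let $\kappa(i)$ be the largest number of shared nodes, none below another, in an original tree at $i$. Then $\kappa(i)\ge1$ for non-pendant $i$, and $\kappa\le k$ at the root.

We process the nodes bottom-up. The inductive claim is that, just after $i$ is processed, its trees are paths if $i$ is pendant and have at most $\kappa(i)$ terminal options otherwise.

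Take an option of $i$ with pendant successors $a_1,\dots,a_p$ and other successors $h_1,\dots,h_q$. Form the sequence $a_1,\dots,a_p$, followed by $h_1$ if $q\ge1$. Simultaneously for all consecutive members $a,a'$, remove $a'$ from the successors of this option and make it the successor of every terminal option below $a$.

Each tree at $a$ had exactly one terminal option, and the nodes below $a$ were reachable only through the option under consideration. Hence root trees keep the same sets of options. The parts being chained were disjoint, so acyclicity and (D) persist. A tree beginning with this option now has one terminal option if $q=0$, and at most $\sum_t\kappa(h_t)\le\kappa(i)$ otherwise. ■

## 4. Credal Sum-Product Networks

A credal SPN is a set $\{\mathtt S_{\mathbf w}:\mathbf w\in\mathscr C\}$ with $\mathscr C=\times_i\mathscr C_i$. Each $\mathscr C_i$ is a nonempty rational polytope of positive probability vectors for sum node $i$, given by linear inequalities. Examples are the imprecise Dirichlet model with positive counts and the $\varepsilon$-contamination of a positive vector $\mathbf u$, which consists of all probability vectors $\mathbf w_i\ge(1-\varepsilon)\mathbf u$. Our algorithms also accept finite sets $\mathscr C_i$ of rational vectors with entries in $(0,1]$, normalized or not.

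A root tree $R$ is

- *E-admissible* if it is optimal for some $\mathbf w\in\mathscr C$, called a *witness*;
- *maximal* if no root tree $Q$ has $\mathbf w(Q)>\mathbf w(R)$ for all $\mathbf w\in\mathscr C$.

An instantiation is robust in the sense of [14] exactly when it is the only E-admissible one.

### 4.1. Choosing Weights Locally

Suppose that weights have been chosen at all proper descendants of $i$, so that the values $\mu_j$ of its options are known. We choose $\mathbf w_i\in\mathscr C_i$ by one of two operations.

- **Low** minimizes $\max_j w_j\mu_j$.
- **High**$(j)$ maximizes $w_j$ subject to $w_j\mu_j\ge w_{j'}\mu_{j'}$ for all options $j'$ of $i$. It *fails* if these constraints are infeasible.

A *pass* visits the nodes bottom-up. At each node it tries some of these operations, keeps one result, and computes $m_i$ by (1).

**Lemma 2** *A pass takes $\mathrm{poly}(L)$ time in exact arithmetic.*

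**Proof** Let $\mathscr C_i=\{\mathbf w_i:A\mathbf w_i\le\mathbf b\}$ with integer $A,\mathbf b$. Substitute $y=1/m_i$ and $\mathbf z=y\mathbf w_i$. Then Low maximizes $y$ subject to

$$A\mathbf z\le y\mathbf b,\qquad y\ge0,\qquad z_j\le1/\mu_j\ \text{ for all options }j.$$

High$(j)$ minimizes $y$ under the additional constraint $z_j=1/\mu_j$. Both feasible regions are bounded, because $\mathscr C_i$ is compact and positive.

We must show that the numbers stay short. Only the right-hand sides depend on earlier choices. By Cramer's rule, the optimal $y$ is an integer combination of the $1/\mu_j$, divided by a positive integer $\Delta_i$ whose length is polynomial in the description of $\mathscr C_i$. The same holds for product nodes and finite sets, which are handled by inspection.

By induction and (D), multiplying $1/m_i$ by the product of $\Delta_h$ over all descendants $h$ of $i$ gives an integer. Moreover, $1\le1/m_i\le\theta^{-s}$, where $\theta$ is the least permitted weight. So all values, and hence all the linear programs, have polynomial length. ■

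## 5. All MAP Inferences of a Credal SPN

### 5.1. Recognizing an E-Admissible Instantiation

Given a root tree $R$, make a pass with the following rule:

$$\text{at node }i\text{, apply }\begin{cases}\text{High}(j)&\text{if }R\text{ uses option }j\text{ at }i,\\ \text{Low}&\text{if }i\text{ is not in }R.\end{cases} \tag{2}$$

Accept if no operation fails. Correctness rests on an exchange argument.

**Lemma 3** *Let $\mathbf w$ be a witness for $R$. Apply rule (2) at one node $i$, using the values $\mu_j$ determined by $\mathbf w$. The operation succeeds, and replacing $\mathbf w_i$ by any of its results gives another witness for $R$.*

**Proof** If $i$ is not in $R$, Low does not increase $m_i$. By monotonicity of (1), the value at the root does not increase. The weight of $R$ is unchanged, so $R$ remains optimal.

If $R$ uses $j$ at $i$, then $\mathbf w_i$ is feasible for High$(j)$. The replacement multiplies $w_j$, $m_i$ and the weight of $R$ by the same factor $c\ge1$. Root trees that avoid $i$ keep their weights. Any other root tree contains $i$ once. Its new weight is at most $c$ times the old weight of the root tree obtained by replacing its subtree at $i$ with $R^i$. That old weight is at most $\mathbf w(R)$, so $R$ remains optimal. ■

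**Theorem 1** *In every selective credal SPN, rule (2) decides in polynomial time whether an instantiation is E-admissible, and returns a witness if it is.*

**Proof** Instantiations of probability zero are rejected. If the pass accepts $R$, every option of $R$ attains the maximum in (1), so the chosen weights are a witness. Conversely, suppose that $R$ has a witness. By Lemma 3 and induction over the pass, some witness agrees with all choices made so far, and the next operation succeeds. Lemma 2 bounds the time. ■

### 5.2. Listing the E-Admissible Instantiations

Let $\mathscr K$ be a set of trees closed under taking subtrees. Call its members *known* and all other trees *new*. The following procedure fixes a few known trees and tries to make a new tree optimal above them.

**Search**$(F,\mathscr K)$ takes a set $F$ of known trees, and fails if two of them have a node in common. Otherwise, let $B$ be the set of all descendants, in the diagram, of the nodes of $F$. The procedure makes a pass that selects an option at each node $i$. It records the tree $T_i$ formed by that option and the trees already recorded at its successors. An option is called new or known according to the tree that selecting it would produce.

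1. If a tree of $F$ uses option $j$ at $i$, apply High$(j)$ and select $j$. Fail if High$(j)$ fails.
2. If $i\notin B$ and High$(j)$ succeeds for some new option $j$, keep a result with the largest value $m_i$ among these, and select its option.
3. In all other cases, apply Low and select any option attaining the maximum.

Search *succeeds* if the tree recorded at the root is new, and then returns that tree.

The *known part* of a root tree $R$ is the set of its known subtrees that lie in no larger known subtree of $R$. Its members are pairwise disjoint.

**Lemma 4** *Every tree returned by Search is E-admissible. If $R$ is a new E-admissible root tree with known part $F$, then Search$(F,\mathscr K)$ succeeds.*

**Proof** Every selected option attains the maximum in (1). Hence all recorded trees are optimal for the chosen weights, which proves the first statement.

For the second, we first check that a node $h$ lying in both $B$ and $R$ belongs to $F$. In the diagram, $h$ descends from the root $a$ of some member of $F$. Within $R$, it cannot be strictly above $a$, by acyclicity. It cannot be incomparable with $a$, by (D). So it lies in $R^a$.

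Thus Search follows rule (2) on $B$. Since $B$ is closed under descendants, repeated use of Lemma 3 shows that step 1 never fails and that some witness $\mathbf w^*$ for $R$ agrees with Search on $B$. Let $m_i^*$ and $\mu_j^*$ be its Max-Product values. Then $m_i=m_i^*$ on $B$, and $T_i=R^i$ at the nodes of $F$. We prove by induction over the pass:

(a) If $T_i$ is known, then $m_i\le m_i^*$.

(b) If $i$ is in $R$ but not in $F$, then $T_i$ is new and $m_i\ge m_i^*$.

On $B$, (a) holds and (b) is vacuous. Let $i\notin B$. The successors of a known option $j'$ carry known trees, so (a) gives

$$w^*_{j'}\mu_{j'}\le w^*_{j'}\mu^*_{j'}\le m_i^*\qquad\text{for every known option }j'\text{ of }i. \tag{3}$$

Suppose that $T_i$ is known. Then High failed for every new option, and Low was applied. In particular, $\max_j w_j^*\mu_j$ is attained by a known option. Low does at least as well as $\mathbf w_i^*$, so (3) gives (a).

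Suppose now that $i$ is in $R$ but not in $F$, and that $R$ uses $j$ at $i$. Each successor of $j$ is either the root of a member of $F$ or a node to which (b) applies. Hence $\mu_j\ge\mu_j^*$.

The option $j$ is new. Indeed, if (b) applies to some successor, selecting $j$ produces a tree with a new subtree. Otherwise it produces $R^i$, which is new because $i$ is not in $F$. Finally,

$$w_j^*\mu_j\ge w_j^*\mu_j^*=m_i^*.$$

Together with (3), this shows that under $\mathbf w_i^*$ some new option attains the maximum, with value at least $m_i^*$. High succeeds for that option with at least this value. So step 2 applies and gives (b).

The root is not in $F$, because $R$ is new. By (b), Search succeeds. ■

The listing algorithm lets $\mathscr K$ consist of all subtrees of the root trees output so far.

1. Apply Lemma 1. Start with $\mathscr K=\emptyset$ and a queue containing only the empty set.
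2. Run Search$(F,\mathscr K)$ on the first set $F$ in the queue. If it fails, discard $F$ permanently.
3. If it succeeds, keep $F$, output the returned tree and add its subtrees to $\mathscr K$. Append every set of at most $k$ known trees that contains a tree just added.
4. Repeat from step 2 until the queue is empty.

**Theorem 2** *Consider a selective credal SPN of sharing width at most $k$, where $k\ge1$, with $N$ E-admissible instantiations. The algorithm lists each of them once, with a witness, in time*

$$(Ns+1)^k\,\mathrm{poly}(L).$$

*For every $r\le N$, the first $r$ appear within time $(rs+1)^k\,\mathrm{poly}(L)$. If $k=1$, they can be listed with polynomial delay and polynomial space.*

**Proof** Each output is new and, by Lemma 4, E-admissible. Suppose that an E-admissible tree $R$ is missing at the end, and let $F$ be its known part at that time. Every member of $F$ contains a terminal option of $R$, so $|F|\le k$ by Lemma 1. Hence $F$ was queued and later discarded.

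When $F$ was discarded, its members were already known, and every tree then known is also known at the end. So $F$ was the known part of $R$ at that moment too. By Lemma 4, Search could not have failed, a contradiction.

After $r$ outputs there are at most $rs$ known trees, so at most $(rs+1)^k$ sets have been queued. Each call either discards a set or produces an output. With $\mathscr K$ stored in a trie, a call takes $\mathrm{poly}(L)$ time by Lemma 2. This proves the time bounds.

If $k=1$, all trees are paths. We show how to test whether a tree $Y$ is a suffix of an E-admissible path. If $Y$ starts at the root, use Theorem 1. Otherwise, let $\mathscr K_Y$ consist of the trees that do not have $Y$ as a proper suffix. This set is closed under subtrees, and membership is easy to test. Every root path ending in $Y$ is new and has known part $\{Y\}$. By Lemma 4, Search$(\{Y\},\mathscr K_Y)$ succeeds exactly when one of these paths is E-admissible.

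Now backtrack in the standard way [13]. Start from the terminal options, prepend one option at a time, and enter only suffixes that pass the test. Every suffix entered leads to an output. The depth and the number of branches at each suffix are polynomial, so the delay and the space are too. ■

Stopping at the second output decides robustness. More generally, stopping at output $r+1$ decides whether the perturbation leaves at most $r$ candidate predictions.

### 5.3. Maximal Instantiations

Maximality reduces to E-admissibility for suitable finite sets of weights. We use the fact, also exploited in [2], that a ratio of two joint probabilities can be optimized one factor at a time.

For options $j,j'$ of node $i$, let $\underline w_j$ and $\overline w_j$ be the extreme values of $w_j$ on $\mathscr C_i$, and let $\rho(j',j)=\min_{\mathscr C_i}w_{j'}/w_j$. These numbers are computed by linear and linear-fractional programming. Let $\mathscr C'_i$ consist of the vector of lower bounds and, for each option $j$, the vector $\mathbf v^j$ with entries $v^j_{j'}=\overline w_j\,\rho(j',j)$.

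**Theorem 3** *A root tree is maximal for $\mathscr C$ if and only if it is E-admissible for $\mathscr C'=\times_i\mathscr C_i'$. Consequently, the time, delay and space bounds of Theorem 2 also hold for listing maximal instantiations, with $N$ their number.*

**Proof** For root trees $Q,R$, let $D(Q,R)=\min_{\mathscr C}\mathbf w(Q)/\mathbf w(R)$. Then $R$ is maximal exactly when $D(Q,R)\le1$ for all $Q$. The minimum factors over the nodes. Writing $j'$ and $j$ for the options of $Q$ and $R$, a node contributes $\underline w_{j'}$ if it lies only in $Q$, $1/\overline w_j$ if it lies only in $R$, and $\rho(j',j)$ if it lies in both.

Choose $\mathbf w'\in\mathscr C'$ by taking $\mathbf v^j$ wherever $R$ uses $j$, and lower bounds elsewhere. Then $\mathbf w'(Q)/\mathbf w'(R)=D(Q,R)$ for every $Q$. So a maximal $R$ is E-admissible for $\mathscr C'$.

Conversely, every $\mathbf v\in\mathscr C_i'$ satisfies

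$$\underline w_j\le v_j\le\overline w_j,\qquad v_{j'}/v_j\ge\rho(j',j).$$

For the lower bounds, use $w_{j'}\ge\rho(j',j)\,\underline w_j$ on $\mathscr C_i$. For $\mathbf v^h$, use $\underline w_j/\overline w_h\le\rho(j,h)\le\overline w_j/\overline w_h$ and $\rho(j',h)\ge\rho(j',j)\rho(j,h)$. Hence $\mathbf w'(Q)/\mathbf w'(R)\ge D(Q,R)$ for all $\mathbf w'\in\mathscr C'$. If $R$ is optimal for one such $\mathbf w'$, it is maximal. ■

## 6. Lower Bounds

The Strong Exponential Time Hypothesis (SETH) [6] states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$. Our reduction splits the variables into groups, as in Williams [16], and runs a listing algorithm against a clock, as in Lawler et al. [7].

**Theorem 4** *Fix a rational $\varepsilon\in(0,1)$, and consider $\varepsilon$-contaminations of selective SPNs with $N$ E-admissible instantiations.*

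*(a) Under SETH, for no $k\ge2$, $\delta\in(0,1)$ and constant $c$ can these instantiations be listed in time $O(N^{k-\delta}L^c)$ on all networks of sharing width at most $k$.*

*(b) Unless P = NP, they cannot be listed in time polynomial in $L$ and $N$ on all selective networks.*

*(c) For sharing width at most 1, it is NP-complete to decide whether a given variable takes a given value in some E-admissible instantiation.*

**Proof** Let $\varphi$ have $M$ clauses of $q$ literals each, over variables $X_{t,v}$ with $1\le t\le k$ and $1\le v\le n$. Put

$$\ell=\frac{1-\varepsilon}2,\quad u=\frac{1+\varepsilon}2,\quad \beta=\frac{1-\varepsilon}{M+1},\quad \alpha=\beta+\varepsilon,\quad \eta=\frac\varepsilon q .$$

Let $h$ be the least positive integer with $u^h\alpha q<(1-\varepsilon)\beta(1-\eta)$, so that $h=O(\log(qM))$. Define $\gamma$ by

$$\alpha\,u^{2kn+h}=\beta(1-\eta)\gamma/q. \tag{4}$$

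Write $d_v=2(n-v)+1$. By the choice of $h$, we have $0<\gamma/u^{d_v}<1-\varepsilon$.

*The network.* The query variables are the $X_{t,v}$ and a selector $Y$. The evidence variables are binary variables $E_{t,v}$ and $H_1,\dots,H_h$, all observed at 1.

A *coin* is a fresh sum node over the two indicators of an evidence variable. After contamination, a fair coin takes any value in $[\ell,u]$. By choosing its bias, we can give a coin any lowest value in $(0,1-\varepsilon)$. Define

$$\begin{aligned}
P_{t,v,b}&=\lambda[X_{t,v}=b]\times(\text{fair coin on }E_{t,v})\times D_{t,v+1},\\
D_{t,v}&=\tfrac12P_{t,v,0}+\tfrac12P_{t,v,1},\\
A&=\lambda[Y=0]\times\prod_{t=1}^kD_{t,1}\times\prod_{a=1}^h(\text{fair coin on }H_a),
\end{aligned}$$

omitting the factor $D_{t,n+1}$. A tree at $P_{t,v,b}$ uses $d_v$ sum weights, and a tree at $A$ uses $2kn+h$.

Suppose that the $p$-th literal of clause $C$ is falsified by $X_{t,v}=b$. Let $B_{C,p}$ be the product of $\lambda[Y=(C,p)]$, the node $P_{t,v,b}$, a coin on $H_1$ with lowest value $\gamma/u^{d_v}$, and indicators setting all remaining variables to 1. Let $B_C$ be the uniform sum of $B_{C,1},\dots,B_{C,q}$. The root is the uniform sum of $A$ and all $B_C$, so its weights range over $[\beta,\alpha]$.

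This is a selective SPN of polynomial size. Only the nodes $P_{t,v,b}$ and $D_{t,v}$ can be shared, and those with the same $t$ have nested scopes. So the sharing width is at most $k$. We claim that

$$(Y=0,\mathbf x)\text{ is E-admissible}\iff\mathbf x\text{ satisfies }\varphi. \tag{5}$$

*Satisfying assignments.* At the root, give weight $\alpha$ to $A$ and $\beta$ to each $B_C$. Set all other sum weights in the tree of $(0,\mathbf x)$ to $u$, and all remaining coins to their lowest values. This tree then has weight $\alpha u^{2kn+h}$ and is the heaviest through $A$.

The Max-Product value of $B_{C,p}$ is $\gamma$ if its literal is false, and $\gamma\ell/u$ if it is true. At $B_C$, give every child weight $(1-\eta)/q$ and add $\eta$ to one child whose literal is true. This is permitted because $\eta\le\varepsilon$. That child contributes at most

$$\frac{1+\varepsilon}{q}\cdot\frac{\gamma\ell}{u}=\frac{(1-\varepsilon)\gamma}{q}.$$

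So $B_C$ has value at most $(1-\eta)\gamma/q$. By (4), $(0,\mathbf x)$ is optimal.

*Other assignments.* Suppose that $\mathbf x$ falsifies $C$, and take any permitted weights. Some child $B_{C,p}$ has weight at least $1/q$. Its node $P_{t,v,b}$ lies in the tree of $(0,\mathbf x)$; let $\sigma$ be the weight of the subtree there.

The root tree through $B_{C,p}$ that reuses this subtree has weight at least $\beta\gamma\sigma/(q\,u^{d_v})$. The weight of $(0,\mathbf x)$ is at most $\alpha u^{2kn+h}\sigma/u^{d_v}$, which is strictly smaller by (4). This proves (5).

*Consequences.* Taking $k=1$ and $q=3$ gives the hardness in (c), and Theorem 1 gives membership in NP.

There are at most $N_0=qM2^n$ root trees with $Y\ne0$. Run a listing algorithm for the time it is allowed when $N\le N_0$. By (5), $\varphi$ is unsatisfiable exactly when the algorithm halts within this time and outputs nothing with $Y=0$.

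With $n=1$ and $q=3$, an algorithm as in (b) would solve 3-SAT in polynomial time. With $k$ fixed, an algorithm as in (a) would solve $q$-SAT on $kn$ variables in time $2^{(1-\delta/k)kn}$ times a polynomial, for every $q$. This contradicts SETH. ■

## 7. Credal Networks and Hidden Markov Models

Consider a credal network on a directed acyclic graph $G$. For each variable and each configuration of its parents, the input specifies a separate polytope of positive distributions. We define E-admissibility and maximality with respect to the resulting set of Bayesian networks. Passing to its convex hull, the strong extension, does not change maximality.

The graph $G$ is *moral* if any two variables with a common child are adjacent. In that case, fix a topological order and let $p(X)$ be the last parent of $X$. All other parents of $X$ are then parents of $p(X)$.

Create a sum node for each variable $X$ and parent configuration $\pi$. Its child for the value $b$ multiplies $\lambda[X=b]$ by the sum nodes of all $Z$ with $p(Z)=X$, taken at the parent configurations determined by $(\pi,b)$. The root multiplies the sum nodes of the variables without parents. Merge products with identical children, and omit products with a single factor. The result is a selective SPN for the same set of distributions, and each local polytope belongs to exactly one sum node.

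For an HMM with observed outputs, the shared nodes are the products associated with hidden states, and their scopes are nested. Theorems 2 and 3 therefore give the following.

**Corollary 1** *In an imprecise HMM with separate polytopes of positive distributions at each time step, both the E-admissible and the maximal state sequences can be listed with polynomial delay and space.*

**Theorem 5** *E-admissibility of an instantiation is decidable in polynomial time for credal networks on moral graphs. For every fixed graph that is not moral, it is NP-hard when the numbers of values are part of the input.*

**Proof** The first statement follows from the construction above and Theorem 1.

For the second, let $X\to Z\leftarrow Y$ with $X$ and $Y$ non-adjacent. We reduce from the NP-complete problem of deciding whether a bipartite graph with $n$ vertices on each side contains a complete bipartite subgraph with $K\le n$ vertices on each side [5]. Make all other variables observed, with precise uniform tables, and put $\eta=(2Kn)^{-2}$.

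Let $X$ and $Y$ take values $0,\dots,n$. Their distributions $\mathbf p$ and $\mathbf q$ assign $1/2$ to the value 0 and a number in $[\eta,1/(2K)]$ to each other value. Observe $Z=1$, with precise likelihood $1/2$ if $(X,Y)$ is a pair of nonzero values forming a non-edge, and $\eta$ otherwise. Then $(0,0)$ is MAP exactly when $p_aq_b\le\eta/2$ for all non-edges $(a,b)$.

Given the required subgraph, assign $\eta$ to the vertices outside it and spread the remaining mass evenly within each of its sides. Every non-edge has an endpoint outside the subgraph, so the condition holds.

Conversely, at least $K$ nonzero values satisfy $p_a\ge\sqrt\eta$. Otherwise the total mass of the nonzero values would be below $(K-1)/(2K)+n\sqrt\eta=1/2$. The same holds for $\mathbf q$. If the condition holds, no two such values form a non-edge, which gives the required subgraph. ■

## 8. Conclusion

We showed how to compute every prediction that a selective credal SPN can make, together with weights that produce it. Recognition is polynomial in all selective networks. For listing, the sharing width is the exponent of the dependence on the number of predictions, and under SETH it cannot be lowered in the worst case.

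The algorithms require positive weights that vary separately at each sum node, so they do not cover perturbations tied across time steps. We leave open the optimal exponent for maximality, further tractable families of large width, and an evaluation on learned networks.

## References

[1] S. Chanas and P. Zieliński. The computational complexity of the criticality problems in a network with interval activity times. *European Journal of Operational Research*, 136, 2002.

[2] J. De Bock, C. P. de Campos, and A. Antonucci. Global sensitivity analysis for MAP inference in graphical models. In *Advances in Neural Information Processing Systems*, 2014.

[3] J. De Bock and G. de Cooman. An efficient algorithm for estimating state sequences in imprecise hidden Markov models. *Journal of Artificial Intelligence Research*, 50, 2014.

[4] C. De Boom, J. De Bock, A. Van Camp, and G. de Cooman. Robustifying the Viterbi algorithm. In *European Workshop on Probabilistic Graphical Models*, 2014.

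[5] M. R. Garey and D. S. Johnson. *Computers and Intractability*, problem GT24. Freeman, 1979.

[6] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[7] E. L. Lawler, J. K. Lenstra, and A. H. G. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM Journal on Computing*, 9, 1980.

[8] I. Levi. On indeterminate probabilities. *Journal of Philosophy*, 71, 1974.

[9] L. Mattei, A. Antonucci, D. D. Mauá, A. Facchini, and J. Villanueva Llerena. Tractable inference in credal sentential decision diagrams. arXiv:2008.08524, 2020.

[10] D. D. Mauá, D. Conaty, F. G. Cozman, K. Poppenhaeger, and C. P. de Campos. Robustifying sum-product networks. *International Journal of Approximate Reasoning*, 101, 2018.

[11] R. Peharz, R. Gens, and P. Domingos. Learning selective sum-product networks. In *Workshop on Learning Tractable Probabilistic Models*, 2014.

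[12] H. Poon and P. Domingos. Sum-product networks: A new deep architecture. In *Conference on Uncertainty in Artificial Intelligence*, 2011.

[13] R. C. Read and R. E. Tarjan. Bounds on backtrack algorithms for listing cycles, paths, and spanning trees. *Networks*, 5, 1975.

[14] J. Villanueva Llerena and D. D. Mauá. Robust analysis of MAP inference in selective sum-product networks. In *International Symposium on Imprecise Probabilities: Theories and Applications*, PMLR 103:430–440, 2019.

[15] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

[16] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.

[17] P. Zieliński. On computing the latest starting times and floats of activities in a network with imprecise durations. *Fuzzy Sets and Systems*, 150, 2005.
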